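# How smooth must the data be for second-order multiplier rules on the critical cone?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how smooth the data of a finite-dimensional program must be for quadratic growth to be decided by the Lagrange function on the critical cone. No second-order derivatives are assumed, and the second-order limit is taken uniformly over the critical directions. The programs have a constraint given by a proper convex cone $K$ and finitely many scalar constraints. They are considered at Karush–Kuhn–Tucker points where the constraint mapping vanishes and Robinson's qualification holds.

Let $\omega$ be a modulus of continuity of the gradients. We prove that the sufficient condition is valid for all such programs if and only if $\omega$ satisfies an explicit relation with the error bounds for the linear sections of $K$. The necessary condition is governed in the same way by the dual cone. The relation reads $\omega(t)=o(t^{1/2})$ for polyhedral cones, $\omega(t)=o(t^{2/3})$ for the Lorentz cone, and $\omega(t)=o(t^{1/(1+2^{1-p})})$ for positive semidefinite $p\times p$ matrices. No nonpolyhedral cone admits both conditions unless $\omega(t)=o(t^{2/3})$.

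For inequality constraints we obtain Fritz John versions without any qualification. In that case, multipliers depending on the point lower the Hölder threshold from $1/2$ to $\sqrt2-1$, and no test using only values and gradients on the critical cone can do better.

*Keywords:* Nonsmooth optimization; Second-order optimality conditions; Critical cone; Conic programming; Error bounds

## 1. Introduction

Second-order Karush–Kuhn–Tucker theory rests on a substitution: the objective is replaced by the Lagrange function, and the curved feasible set by the cone of critical directions. For twice differentiable programs this gives necessary conditions and sufficient ones with no gap between them [3,10,13]. Extensions to conic and more general constraints are given in [2,4].

Much work has been done to reduce the smoothness. We mention the results for $C^{1,1}$ data [8], for $\ell$-stable functions [1,20], and for mappings with second-order directional expansions [16]. Conditions in terms of Hadamard derivatives [11,18] need no smoothness, but they examine the data outside the critical cone as well.

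Ginchev and Ivanov [6] studied the problem

$$\text{Minimize}\quad f_0(x)\quad\text{subject to}\quad x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

where $X\subset\mathbf R^n$ is open. They obtained necessary conditions for $C^1$ data having second-order directional derivatives, and sufficient conditions for $C^{1,1}$ data. They also showed by an example that the latter fail in $C^1$. This raises the question of where, between $C^1$ and $C^{1,1}$, the substitution ceases to be correct.

We answer this question for (P) and for the conic problem

$$\text{Minimize}\quad f_0(x)\quad\text{subject to}\quad x\in X,\quad g(x)\in -Q. \tag{CP}$$

Here $Q$ is the product of a proper cone $K$ with finitely many factors $\mathbf R_+$ and $\{0\}$. We work at a Karush–Kuhn–Tucker point $\bar x$ with $g(\bar x)=0$, under Robinson's constraint qualification. Our conditions use a lower limit which is uniform over the critical cone.

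The main result is Theorem 2. Let $\delta_{K,V}$ be the error bound function of the intersection of $K$ with a subspace $V$. The sufficient condition is valid for all problems whose gradients have modulus of continuity $\omega$ if and only if

$$\omega(t)\,\delta_{K,V}(\omega(t))=o(t)\quad\text{for every subspace }V.$$

The necessary condition is valid if and only if the same holds for the dual cone $K^*$. Every $C^1$ problem has some modulus, so this classifies the whole range between $C^1$ and $C^{1,1}$. The error bounds for the standard cones are known [9,14,15,19]. To our knowledge, their equivalence with the validity of second-order conditions is new, and so are the resulting thresholds.

Section 2 contains the optimality conditions for a fixed problem. In Section 3 we prove the main theorem. In Section 4 we compute the thresholds and show that polyhedral cones are separated from all others by a gap. Section 5 treats (P) without constraint qualifications, including Hölder exponents below $1/2$. Section 6 compares the results with earlier ones.

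## 2. Sufficient conditions and necessary conditions

We first fix the notation. The letter $M$ denotes positive constants which may change from line to line.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Thus $\omega(2t)\le2\omega(t)$, and $t=O(\omega(t))$ as $t\to+0$. A mapping $F$ is of class $C^{1,\omega}$ if

$$\|\nabla F(x)-\nabla F(x')\|\le M\omega(\|x-x'\|)$$

near the point under consideration. For $\omega(t)=t^\alpha$, $0<\alpha\le1$, we write $C^{1,\alpha}$.

In this section $Q\subset\mathbf R^N$ is any closed convex cone, and $Q^*=\{\lambda\mid\langle\lambda,y\rangle\ge0\ \forall y\in Q\}$. Let $S$ be the feasible set of (CP), and let the data be $C^1$ near $\bar x$. Put

$$a=\nabla f_0(\bar x),\qquad A=\nabla g(\bar x),\qquad L(x,\lambda)=f_0(x)+\langle\lambda,g(x)\rangle.$$

The multiplier set and the critical cone are

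$$\Lambda=\{\lambda\in Q^*\mid a+A^T\lambda=0\},\qquad C=\{h\mid \langle a,h\rangle\le0,\ Ah\in-Q\}.$$

We assume that

$$g(\bar x)=0,\qquad A\mathbf R^n+Q=\mathbf R^N,\qquad \Lambda\ne\emptyset. \tag{H}$$

For scalar constraints the first condition means that the inactive ones have been discarded. Remark 1 discusses it for matrix constraints. The second condition is Robinson's qualification, and under it the third holds at every local minimizer [4].

By Robinson's stability theorem [17], (H) implies

$$\operatorname{dist}(x,S)\le M\operatorname{dist}(g(x),-Q)\quad\text{for all }x\text{ near }\bar x. \tag{1}$$

Moreover, no nonzero $\lambda\in Q^*$ satisfies $A^T\lambda=0$. Hence

$$\|\lambda\|\le M\|A^T\lambda\|\quad\text{for all }\lambda\in Q^*, \tag{2}$$

and $\Lambda$ is compact.

**Definition 1.** Let $\Phi(h)=\max_{\lambda\in\Lambda}L(\bar x+h,\lambda)-f_0(\bar x)$. We put

$$\kappa=\liminf_{x\to\bar x,\ x\in S\setminus\{\bar x\}}\frac{f_0(x)-f_0(\bar x)}{\|x-\bar x\|^2},\qquad \kappa_L=\liminf_{h\to0,\ h\in C\setminus\{0\}}\frac{\Phi(h)}{\|h\|^2}.$$

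Both numbers may be infinite. A lower limit over the empty set is $+\infty$.

A local minimizer has $\kappa\ge0$, and $\kappa>0$ means that $\bar x$ is an isolated local minimizer of order two. So the inequality $\kappa\ge\kappa_L$ gives the sufficient condition $\kappa_L>0$, and $\kappa\le\kappa_L$ gives the necessary condition $\kappa_L\ge0$. For $C^2$ data these are the classical conditions, because then

$$2\kappa_L=\min_{d\in C,\ \|d\|=1}\ \max_{\lambda\in\Lambda}\ \langle\nabla^2_{xx}L(\bar x,\lambda)d,d\rangle.$$

We use two functions which depend only on $a$, $A$ and $Q$:

$$\delta_P(\varepsilon)=\max\{\operatorname{dist}(h,C)\mid \|h\|\le1,\ \langle a,h\rangle\le\varepsilon,\ \operatorname{dist}(Ah,-Q)\le\varepsilon\},$$

$$\delta_D(\varepsilon)=\max\{\operatorname{dist}(\lambda,\Lambda)\mid \lambda\in Q^*,\ \|a+A^T\lambda\|\le\varepsilon\}.$$

By compactness and (2), both tend to $0$ with $\varepsilon$.

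**Theorem 1** *(Second-order conditions).* *Suppose that (H) holds and the data are of class $C^{1,\omega}$.*

(a) *If $\omega(t)\delta_P(\omega(t))=o(t)$, then $\kappa\ge\kappa_L$.*

(b) *If $\omega(t)\delta_D(\omega(t))=o(t)$, then $\kappa\le\kappa_L$.*

**Proof.** We may take $\bar x=0$ and $f_0(0)=0$. Put $r_0(x)=f_0(x)-\langle a,x\rangle$ and $r(x)=g(x)-Ax$. For small $t$ and $\|x\|,\|x'\|\le2t$ we have

$$|r_0(x)-r_0(x')|+\|r(x)-r(x')\|\le M\omega(t)\|x-x'\|. \tag{3}$$

For $\lambda\in\Lambda$ we have $L(x,\lambda)=r_0(x)+\langle\lambda,r(x)\rangle$.

(a) We may assume that $\kappa<+\infty$. Choose feasible points $x_k\to0$ with $t_k=\|x_k\|>0$ and $f_0(x_k)/t_k^2\to\kappa$. By (3) and $t=O(\omega(t))$,

$$\langle a,x_k\rangle\le Mt_k\omega(t_k),\qquad \operatorname{dist}(Ax_k,-Q)\le Mt_k\omega(t_k),$$

where we take $M\ge1$. Apply the definition of $\delta_P$ to $x_k/(Mt_k)$. It shows that the projection $h_k$ of $x_k$ onto $C$ satisfies

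$$\|x_k-h_k\|\le Mt_k\delta_P(\omega(t_k))=o(t_k).$$

Feasibility gives $L(x_k,\lambda)\le f_0(x_k)$ for all $\lambda\in\Lambda$. Since $\Lambda$ is bounded, (3) yields

$$\Phi(h_k)\le f_0(x_k)+Mt_k\omega(t_k)\delta_P(\omega(t_k))=f_0(x_k)+o(t_k^2).$$

Dividing by $\|h_k\|^2=(1+o(1))t_k^2$, we obtain $\kappa_L\le\kappa$.

(b) For $\eta>0$ and $b\in\mathbf R^N$ put

$$v(b)=\inf\{\langle a,w\rangle+\eta\|w\|\mid Aw+b\in-Q\},\qquad \sigma(b)=\max_{\lambda\in\Lambda}\langle\lambda,b\rangle.$$

The constraint in this program is consistent by (H). Each feasible $w$ satisfies $\langle a,w\rangle=-\langle\lambda,Aw\rangle\ge\langle\lambda,b\rangle$ for all $\lambda\in\Lambda$. Thus $\langle a,w\rangle\ge\sigma(b)$, and the infimum is finite and attained.

The function $v$ is sublinear. Hence for a given $b$ there is $\lambda$ with $\langle\lambda,b\rangle=v(b)$ and $\langle\lambda,\cdot\rangle\le v$. Testing the last inequality on $-Q$ gives $\lambda\in Q^*$. Testing it on the vectors $-Aw$ gives $\|a+A^T\lambda\|\le\eta$. Therefore $v(b)\le\sigma(b)+\|b\|\delta_D(\eta)$, and a minimizer $w$ satisfies

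$$\bigl(\langle a,w\rangle-\sigma(b)\bigr)+\eta\|w\|\le\|b\|\delta_D(\eta). \tag{4}$$

Both terms on the left are nonnegative.

Now let $h\in C$ with $t=\|h\|>0$ small. Take $\eta=\omega(t)$ and $b=r(h)$, so that $\|b\|\le Mt\omega(t)$. From (4) we get, uniformly in $h$,

$$\|w\|\le Mt\,\delta_D(\omega(t))=o(t),\qquad \omega(t)\|w\|=o(t^2),\qquad \langle a,w\rangle\le\sigma(r(h))+o(t^2).$$

By (3),

$$g(h+w)=Ah+(Aw+r(h))+o(t^2),$$

$$f_0(h+w)\le\langle a,w\rangle+r_0(h)+o(t^2)\le\Phi(h)+o(t^2).$$

The vectors $Ah$ and $Aw+r(h)$ belong to $-Q$. By (1) there is a feasible point $x$ with $\|x-h-w\|=o(t^2)$. For this point $\|x\|=(1+o(1))t$ and $f_0(x)\le\Phi(h)+o(t^2)$. Hence $\kappa\le\kappa_L$. □

The modulus enters the proof only through (3). So for $C^1$ data it is enough to assume the gradient estimate with one of the two points equal to $\bar x$.

## 3. The exact class of data for a given cone

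Let $K$ be a *proper* cone in a Euclidean space $Y\ne\{0\}$. This means that $K$ is closed, convex and pointed, and has nonempty interior. Then $K^*$ is proper too. For a linear subspace $V\subset Y$ put

$$\delta_{K,V}(\varepsilon)=\max\{\operatorname{dist}(y,K\cap V)\mid y\in K,\ \|y\|\le1,\ \operatorname{dist}(y,V)\le\varepsilon\}.$$

This function is at most $1$ and tends to $0$ with $\varepsilon$. For $\varepsilon\le1$ we have $\delta_{K,\{0\}}(\varepsilon)=\varepsilon$. By homogeneity,

$$y\in K,\ \ \|y\|\le M,\ \ \operatorname{dist}(y,V)\le M\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(y,K\cap V)\le M\delta_{K,V}(\varepsilon). \tag{5}$$

**Definition 2.** A modulus $\omega$ is *admissible for $K$* if $\omega(t)\delta_{K,V}(\omega(t))=o(t)$ as $t\to+0$ for every subspace $V$.

The modulus $\omega(t)=t$ is admissible for every cone. By (5), admissibility is invariant under linear isomorphisms of $Y$.

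Denote by $\mathcal P(K,\omega)$ the class of all problems (CP), taken together with a point $\bar x$, such that (H) holds, the data are of class $C^{1,\omega}$, and

$$Q=K\times\mathbf R_+^{m_1}\times\{0\}^{m_2}.$$

The number of variables and the integers $m_1,m_2\ge0$ are arbitrary.

**Theorem 2** *(Characterization of the required smoothness).* *Let $K$ be a proper cone and $\omega$ a modulus.*

(a) *The following statements are equivalent:*

1. *$\omega$ is admissible for $K$;*
2. *$\kappa\ge\kappa_L$ throughout $\mathcal P(K,\omega)$;*
3. *throughout $\mathcal P(K,\omega)$, the condition $\kappa_L>0$ implies that $\bar x$ is a local minimizer.*

(b) *The following statements are equivalent:*

1. *$\omega$ is admissible for $K^*$;*
2. *$\kappa\le\kappa_L$ throughout $\mathcal P(K,\omega)$;*
3. *throughout $\mathcal P(K,\omega)$, every isolated local minimizer of order two satisfies $\kappa_L\ge0$.*

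The proof uses two lemmas. The first shows that adding linear inequalities does not make the error bounds of a cone worse.

**Lemma 1.** *Let $B:\mathbf R^n\to Y$ be linear, let $l_1,\dots,l_s$ be linear functionals, and put $Z=\{x\mid Bx\in K,\ l_i(x)\le0\ \forall i\}$. There are a finite family $\mathcal V$ of subspaces of $Y$ and a constant $M$ such that*

$$\operatorname{dist}(x,Z)\le M\sum_{V\in\mathcal V}\delta_{K,V}(\varepsilon)$$

*whenever $0<\varepsilon\le1$, $\|x\|\le1$, $\operatorname{dist}(Bx,K)\le\varepsilon$ and $l_i(x)\le\varepsilon$ for all $i$.*

**Proof.** For $J\subset\{1,\dots,s\}$ let $P_J=\{x\mid l_i(x)=0,\ i\in J\}$ and $V_J=BP_J$. Let $\mathcal V$ consist of all $V_J$ and of $\{0\}$. Denote the sum in the statement by $E$, so that $\varepsilon\le E\le M$.

Say that a point $x$ has *type $J$* if

$$\operatorname{dist}(Bx,K)\le\varepsilon,\qquad |l_i(x)|\le\varepsilon\ \ (i\in J),\qquad l_i(x)\le0\ \ (i\notin J).$$

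The given point has type $\{i\mid l_i(x)>0\}$.

Let $x$ have type $J$ and $\|x\|\le M$. Its projection $x_1$ onto $P_J$ satisfies $\|x-x_1\|\le M\varepsilon$. So the projection of $Bx$ onto $K$ lies within $M\varepsilon$ of $Bx_1\in V_J$. By (5) there is $y'\in K\cap V_J$ with $\|y'-Bx_1\|\le ME$. Using a linear right inverse of $B:P_J\to V_J$, we find $x'\in P_J$ with $Bx'=y'$ and $\|x'-x\|\le ME$.

If $x'\in Z$, we stop. Otherwise let $x''$ be the last point of the segment from $x$ to $x'$ at which $l_i\le0$ for all $i\notin J$. Then $l_j(x'')=0$ for some $j\notin J$. By convexity $x''$ has type $J\cup\{j\}$, and we repeat the argument with $x''$ in place of $x$.

The process reaches $Z$ after at most $s+1$ moves, each of length at most $ME$. □

**Lemma 2.** *Let $0<t_{k+1}\le t_k/8$. Let $u_k$ be smooth functions supported in the shells $t_k/2<\|x\|<4t_k$, with*

$$\|\nabla u_k\|\le M\omega(t_k),\qquad\|\nabla^2u_k\|\le M\omega(t_k)/t_k.$$

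*Then $u=\sum_ku_k$ is of class $C^{1,\omega}$, and $u(0)=0$, $\nabla u(0)=0$.*

**Proof.** The shells are disjoint and the $C^1$ norms of $u_k$ tend to zero. Hence the series converges in $C^1$. By monotonicity and concavity of $\omega$,

$$\|\nabla u_k(x)-\nabla u_k(x')\|\le2M\omega(t_k)\min\{1,\|x-x'\|/t_k\}\le2M\omega(\|x-x'\|).$$

For fixed $x,x'$ at most two of these differences are nonzero. □

**Proof of Theorem 2.** In both parts, 2 clearly implies 3.

*Statement 1 implies statement 2.* The critical cone has the form of the set $Z$ in Lemma 1, each equation being written as two inequalities. Thus $\delta_P\le M\sum_{V}\delta_{K,V}$ for a finite family of subspaces, and Theorem 1(a) applies.

For part (b), apply Lemma 1 with the cone $K^*$ to

$$Z=\{(\xi,\lambda)\in\mathbf R\times Q^*\mid \xi a+A^T\lambda=0\}.$$

Let $\lambda\in Q^*$ and $\|a+A^T\lambda\|\le\varepsilon\le1$. By (2), $\|\lambda\|\le M$. After scaling, the lemma shows that $(1,\lambda)$ lies within $M\sum_V\delta_{K^*,V}(\varepsilon)$ of a point $(\xi,\lambda')\in Z$. For small $\varepsilon$ we have $\xi\ge1/2$ and $\lambda'/\xi\in\Lambda$. Hence $\delta_D\le M\sum_V\delta_{K^*,V}$ near $0$, and Theorem 1(b) applies.

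*Statement 3 implies statement 1 in part (a).* Suppose that $\omega$ is not admissible for $K$. Then there are a subspace $V$, a number $c>0$, and numbers $0<t_{k+1}\le t_k/8$ such that

$$\omega_k\delta_k\ge ct_k,\qquad\text{where }\omega_k=\omega(t_k),\quad \delta_k=\delta_{K,V}(\omega_k). \tag{6}$$

Let the maximum defining $\delta_k$ be attained at $y_k$. Let $\pi_k$ be the projection of $y_k$ onto the cone $K\cap V$, and put $\nu_k=(y_k-\pi_k)/\delta_k$. Then

$$\|\nu_k\|=1,\qquad\langle\nu_k,y_k\rangle=\delta_k,\qquad\langle\nu_k,y\rangle\le0\quad\text{for }y\in K\cap V. \tag{7}$$

Fix a smooth function $\chi:\mathbf R\to[0,1]$ which equals $1$ on $[1,2]$ and is supported in $(1/2,4)$. Put $\chi_k(x)=\chi(\|x\|/t_k)$, and let $\{e_j\}$ be an orthonormal basis of $V^\perp$. In the variables $x=(\tau,y,z)\in\mathbf R\times Y\times\mathbf R$, minimize

$$f_0(x)=z+\frac c4\|x\|^2-\sum_k\omega_k\chi_k(x)\langle\nu_k,y\rangle$$

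subject to

$$-y\in-K,\qquad -z\le0,\qquad \pm\langle e_j,y\rangle-z-\sum_kt_k\omega_k\chi_k(x)\le0\quad\text{for all }j.$$

The data are of class $C^{1,\omega}$ by Lemma 2. The constraints linearized at $\bar x=0$ hold strictly when $y\in\operatorname{int}K$ and $z$ is large, so Robinson's qualification holds. The critical cone is $\mathbf R\times(K\cap V)\times\{0\}$.

We obtain an element of $\Lambda$ by giving the constraint $-z\le0$ the multiplier $1$ and all other constraints the multiplier $0$. By (7), the corresponding Lagrange function is at least $(c/4)\|x\|^2$ on $C$. Thus the problem belongs to $\mathcal P(K,\omega)$ and $\kappa_L>0$.

On the other hand, let $x_k=(t_k,t_ky_k,0)$. Then $t_k\le\|x_k\|\le\sqrt2\,t_k$, so $\chi_k(x_k)=1$. The point $x_k$ is feasible because $y_k\in K$ and $\operatorname{dist}(y_k,V)\le\omega_k$. By (6) and (7),

$$f_0(x_k)\le\frac c2t_k^2-t_k\omega_k\delta_k\le-\frac c2t_k^2.$$

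Hence $0$ is not a local minimizer.

*Statement 3 implies statement 1 in part (b).* Suppose that $\omega$ is not admissible for $K^*$. Choose $V,c,t_k,y_k,\nu_k$ as above with $K^*$ in place of $K$. In particular $y_k\in K^*$ and $\|y_k\|\le1$. Fix a unit vector $e\in\operatorname{int}K$.

In the variables $x=(\tau,y,z)\in\mathbf R\times V^\perp\times\mathbf R$ put

$$b(x)=\sum_kt_k\omega_k\chi_k(x)\nu_k.$$

Minimize

$$f_0(x)=z+\frac c2\|x\|^2-\sum_k\chi_k(x)\langle y_k,y+b(x)\rangle$$

subject to

$$y+b(x)-ze\in-K,\qquad -z\le0.$$

The functional $\langle y_k,\cdot\rangle$ has norm at most $\omega_k$ on $V^\perp$. So Lemma 2 again shows that the data are of class $C^{1,\omega}$. The linearized constraints hold strictly for $y=0$, $z=1$, and

$$\Lambda=\{(\mu,\xi)\mid\mu\in K^*\cap V,\ \xi\ge0,\ \xi+\langle\mu,e\rangle=1\}\ne\emptyset.$$

Thus the problem belongs to $\mathcal P(K,\omega)$.

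At a feasible point we have $z\ge0$ and $\langle y_k,y+b(x)\rangle\le z\langle y_k,e\rangle\le z$. At most one $\chi_k(x)$ is nonzero. Hence $f_0(x)\ge(c/2)\|x\|^2$ on $S$, and $0$ is an isolated local minimizer of order two.

The vectors $h_k=(t_k,0,0)$ are critical. For every $(\mu,\xi)\in\Lambda$, relations (6) and (7) give

$$L(h_k,(\mu,\xi))=\frac c2t_k^2-t_k\omega_k\delta_k+t_k\omega_k\langle\mu,\nu_k\rangle\le-\frac c2t_k^2.$$

Therefore $\kappa_L<0$. □

## 4. Thresholds for particular cones

We combine Theorem 2 with known error bounds. For $1<q<\infty$ and $j\ge2$ let

$$K_q=\{(u,s)\in\mathbf R^j\times\mathbf R\mid\|u\|_q\le s\}.$$

Thus $K_2$ is the Lorentz cone. Denote by $\mathbf S^p_+$ the cone of positive semidefinite $p\times p$ matrices. The exponential cone $K_{\exp}$ is the closure of $\{y\in\mathbf R^3\mid y_2>0,\ y_3\ge y_2e^{y_1/y_2}\}$.

**Theorem 3.** *For each cone in the table, a modulus $\omega$ is admissible if and only if it satisfies the stated condition.*

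| Cone | Condition |
|---|---|
| proper polyhedral | $\omega(t)=o(t^{1/2})$ |
| $K_q$, $1<q\le2$ | $\omega(t)=o(t^{2/3})$ |
| $K_q$, $2\le q<\infty$ | $\omega(t)=o(t^{q/(q+1)})$ |
| $\mathbf S^p_+$ | $\omega(t)=o(t^{1/(1+2^{1-p})})$ |
| $K_{\exp}$ | $\omega(t)=o(t\log(1/t))$ |

**Proof.** Suppose that $\delta_{K,V}(\varepsilon)=O(\varepsilon^\gamma)$ for every $V$, and that for one $V$ we have $\delta_{K,V}(\varepsilon)\ge\varepsilon^\gamma/M$ for all small $\varepsilon$. Then admissibility means $\omega(t)^{1+\gamma}=o(t)$. We find $\gamma$ for the first four rows.

*Polyhedral cones.* Hoffman's theorem [9] bounds the distance to the solution set of a consistent finite linear system by a multiple of the residual. Together with the case $V=\{0\}$, it gives $\gamma=1$.

*The cones $K_q$.* Here $\gamma=1/\bar q$ with $\bar q=\max\{2,q\}$; see [15]. We recall the short argument. If $V$ meets the interior of $K_q$, or meets $K_q$ only at $0$, then $\delta_{K_q,V}(\varepsilon)=O(\varepsilon)$. Otherwise $V$ lies in a supporting hyperplane $s=\langle u^*,u\rangle$, where $u^*$ has dual norm $1$. In that case $K_q\cap V$ is the ray through a point $(\bar u,1)$ with $\|\bar u\|_q=\langle u^*,\bar u\rangle=1$.

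The $\ell_q$ norm has a modulus of convexity of power type $\bar q$ [7]. So for $\|u\|_q\le1$,

$$1-\langle u^*,u\rangle\ge2-\|u+\bar u\|_q\ge\|u-\bar u\|^{\bar q}/M.$$

This gives the upper bound. The lower bound is attained by the hyperplane $u_1=s$ when $q\ge2$. When $q\le2$, it is attained by the tangent hyperplane at a point $\bar u$ with no zero coordinate, since the unit sphere is $C^2$ there.

*The cone $\mathbf S^p_+$.* The case $p=1$ is polyhedral, so let $p\ge2$. Sturm [19] proved that $\delta_{\mathbf S^p_+,V}(\varepsilon)=O(\varepsilon^{2^{1-p}})$ for every $V$. His example shows that this order is attained. Take

$$V=\{U\mid U_{pp}=0,\ \ U_{1,i+1}=U_{ii}\ (2\le i\le p-1)\}.$$

Every matrix in $\mathbf S^p_+\cap V$ has $U_{12}=0$. For $u=(1,s,s^2,s^4,\dots,s^{2^{p-2}})$, the matrix $U=uu^T$ has $U_{12}=s$ and lies within $s^{2^{p-1}}$ of $V$.

*The exponential cone.* By [14], every linear section satisfies on bounded sets an error bound with one of the functions $\varepsilon$, $\varepsilon\log(1/\varepsilon)$, $\varepsilon^{1/2}$, $1/\log(1/\varepsilon)$. The last order is attained for $V=\{y_3=0\}$, as the points $(-1,s,se^{-1/s})$ show. So admissibility means

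$$\omega(t)/\log(1/\omega(t))=o(t).$$

Either this condition or the one in the table implies $t/M\le\omega(t)\le\sqrt t$ for small $t$. Hence the two are equivalent. □

The Lorentz, semidefinite and exponential cones are linearly isomorphic to their duals, and the dual of a polyhedral cone is polyhedral. For these cones the table therefore says exactly when $\kappa=\kappa_L$ throughout $\mathcal P(K,\omega)$. For matrices of size $1,2,3,4,\dots$ the Hölder thresholds are $1/2,\ 2/3,\ 4/5,\ 8/9,\dots$

For $K_q$ with $q>2$ the two conditions separate. The sufficient one requires $\alpha>q/(q+1)$, while the necessary one requires only $\alpha>2/3$.

**Example 1.** With $x=(\tau,y_1,y_2)$, consider the problem

$$\text{Minimize}\quad y_1+\|x\|^{2/3}y_2-\|x\|^2\quad\text{subject to}\quad\begin{pmatrix}y_1&\|x\|^{5/3}\\ \|x\|^{5/3}&y_2\end{pmatrix}\in\mathbf S^2_+.$$

The data are of class $C^{1,2/3}$, and (H) holds at $0$ with the unique multiplier $\operatorname{diag}(1,0)$. On the feasible set,

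$$y_1+\|x\|^{2/3}y_2\ge2\|x\|^{1/3}\sqrt{y_1y_2}\ge2\|x\|^2.$$

So $0$ is an isolated minimizer of order two. Nevertheless $L=-\tau^2$ on the critical line $y_1=y_2=0$.

**Remark 1.** For a matrix constraint $G(x)\in-\mathbf S^p_+$, the assumption $G(\bar x)=0$ is removed by the usual reduction [4]. In a suitable basis $G(\bar x)=\operatorname{diag}(-D,0)$ with $D$ positive definite. Near $\bar x$ the constraint says that

$$g=G_{22}-G_{21}G_{11}^{-1}G_{12}$$

is negative semidefinite. The mapping $g$ is of class $C^{1,\omega}$ if $G$ is, and $g(\bar x)=0$. Moreover,

$$g(\bar x+h)=G_{22}(\bar x+h)+(\nabla G_{21}(\bar x)h)D^{-1}(\nabla G_{12}(\bar x)h)+o(\|h\|^2).$$

So the results apply once the customary curvature term is added to the Lagrange function.

The table contains no exponent between $1/2$ and $2/3$. The next theorem explains why.

**Theorem 4** *(Gap theorem).* *Let $K$ be a proper cone which is not polyhedral. If $\kappa=\kappa_L$ throughout $\mathcal P(K,\omega)$, then $\omega(t)=o(t^{2/3})$.*

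**Proof.** We find subspaces $V,V'$ such that

$$\delta_{K,V}(\varepsilon)\,\delta_{K^*,V'}(\varepsilon)\ge\varepsilon/M\quad\text{for all small }\varepsilon. \tag{8}$$

By Theorem 2, $\omega$ is admissible for both $K$ and $K^*$. Multiplying the two admissibility relations and using (8), we then get $\omega(t)^3=o(t^2)$, as required.

By a theorem of Klee [12], a convex body of dimension at least two is a polytope if all its two-dimensional sections through a fixed interior point are polygons. So a compact base of $K$ has a two-dimensional section $B$ which contains a point $e\in\operatorname{int}K$ and is not a polygon.

Choose distinct extreme points $b_k\to\bar b$ of $B$ such that $(b_k-\bar b)/\|b_k-\bar b\|$ converges to a vector $v_1$. The line $\bar b+\mathbf Rv_1$ is a one-sided tangent of $B$, so it supports $B$. Let $v_2$ be its inner unit normal in the plane of $B$. For small $u\ge0$ put

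$$\psi(u)=\min\{z\mid\bar b+uv_1+zv_2\in B\}.$$

This function is convex and nonnegative, and $\psi(u)=o(u)$.

No point $\bar b+uv_1$ with $u>0$ belongs to $B$. Otherwise, for large $k$, the extreme point $b_k$ would lie in the triangle with vertices $\bar b$, $\bar b+uv_1$, $e$ without being one of its vertices. Hence for every small $\varepsilon>0$ there is $s>0$ with $\psi(s)=\varepsilon$. Both $s$ and $\varepsilon/s$ tend to $0$ with $\varepsilon$.

Let $V=\operatorname{span}\{\bar b,v_1\}$. Every point of $K\cap V$ has a nonpositive $v_1$ coordinate. Applying (5) to $\bar b+sv_1+\varepsilon v_2\in K$, we obtain

$$\delta_{K,V}(\varepsilon)\ge s/M.$$

On $W=\operatorname{span}\{\bar b,v_1,v_2\}$ define a linear functional by giving it the values $\varepsilon$, $-\varepsilon/s$, $1$ on these three vectors. At a point $\bar b+uv_1+zv_2\in B$ it equals $\varepsilon-\varepsilon u/s+z$. This number is nonnegative when $u\le s$, since $z\ge0$. It is also nonnegative when $u>s$, since convexity gives $sz/u\ge\psi(s)=\varepsilon$.

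Thus the functional is nonnegative on $K\cap W$. Because $W$ contains the interior point $e$ of $K$, the Hahn–Banach theorem extends it to some $\mu\in K^*$. The numbers $\langle\mu,e\rangle$ stay bounded as $\varepsilon\to0$, and therefore $\|\mu\|\le M$.

Let $V'=\{\bar b\}^\perp$. Then $\operatorname{dist}(\mu,V')\le M\varepsilon$. Every $\mu'\in K^*\cap V'$ satisfies $u\langle\mu',v_1\rangle+\psi(u)\langle\mu',v_2\rangle\ge0$ for small $u>0$, whence $\langle\mu',v_1\rangle\ge0$. So $\operatorname{dist}(\mu,K^*\cap V')\ge\varepsilon/s$. By (5), $\delta_{K^*,V'}(\varepsilon)\ge\varepsilon/(Ms)$, and (8) follows. □

## 5. Fritz John conditions for the problem (P)

In this section no constraint qualification is imposed. Let $\bar x$ be feasible for (P), and let $J$ consist of $0$ and the indices of the active constraints. We assume that the inactive constraints are continuous at $\bar x$.

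Let $\Delta$ be the unit simplex in $\mathbf R^J$, and now write $L(x,\lambda)=\sum_{i\in J}\lambda_if_i(x)$. The normalized Fritz John multipliers and the critical cone are

$$\Lambda_0=\{\lambda\in\Delta\mid\nabla_xL(\bar x,\lambda)=0\},\qquad C=\{h\mid\nabla f_i(\bar x)h\le0,\ i\in J\}.$$

Put

$$\varphi(x)=\max_{i\in J}\bigl(f_i(x)-f_i(\bar x)\bigr),\qquad\kappa_0=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{\varphi(x)}{\|x-\bar x\|^2}.$$

At a local minimizer $\varphi\ge0$ near $\bar x$, so $\kappa_0\ge0$. Also $\Lambda_0\ne\emptyset$ there, by the Fritz John theorem. If $\kappa_0>0$, then $\bar x$ is an isolated local minimizer of order two.

**Theorem 5.** *Suppose that $\Lambda_0\neq\emptyset$ and that $f_i$ $(i\in J)$ are of class $C^{1,\omega}$ with $\omega(t)=o(\sqrt t)$. Then*

$$\kappa_0=\liminf_{h\to0,\ h\in C\setminus\{0\}}\ \max_{\lambda\in\Lambda_0}\frac{L(\bar x+h,\lambda)-L(\bar x,\lambda)}{\|h\|^2}. \tag{9}$$

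*In particular, if $\bar x$ is a local minimizer, then for every $d\in C$ there is $\lambda\in\Lambda_0$ with*

$$\limsup_{t\to+0}\frac2{t^2}\bigl(L(\bar x+td,\lambda)-L(\bar x,\lambda)\bigr)\ge0. \tag{10}$$

**Proof.** Take $\bar x=0$. Consider the problem of minimizing $z$ subject to $f_i(x)-f_i(0)-z\le0$, $i\in J$. It satisfies (H) at $(0,0)$. Its multiplier set is $\Lambda_0$, and its critical cone is $C\times\{0\}$. By Theorems 2 and 3, the right side of (9) equals the lower limit of $z/(\|x\|^2+z^2)$ as $(x,z)\to0$ with $z\ge\varphi(x)$.

Since $\Lambda_0\ne\emptyset$, we have $\varphi(x)\ge-o(\|x\|)$. So $z=o(\|x\|)$ along every such sequence on which either $z/(\|x\|^2+z^2)$ or $z/\|x\|^2$ is bounded above. The lower limit is therefore $\kappa_0$.

The maximum in (9) is attained at one of the finitely many vertices of $\Lambda_0$. For $h=td$, a single vertex attains it along some sequence $t\to+0$. This gives (10). □

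**Example 2.** For real $b,c$ consider the $C^{1,1/2}$ problem

$$\text{Minimize}\quad f_0=x_2-|x_1|^{3/2}+bx_1^2+c\,x_2\|x\|^{1/2}\quad\text{subject to}\quad f_1=|x_1|^{3/2}-x_2\le0.$$

At $\bar x=0$ the Karush–Kuhn–Tucker multiplier is $1$, and $C$ is the line $x_2=0$. On this line $f_0+f_1=bx_1^2$, so $\kappa_L=b$.

Write a feasible point in the form $x_2=|x_1|^{3/2}+s$ with $s\ge0$. Then

$$f_0=s+(b+c)x_1^2+o(s+x_1^2),$$

so $\kappa=b+c$. The necessary condition fails for $(b,c)=(-1,2)$, and the sufficient one fails for $(b,c)=(1,-2)$.

The values of the data on $C$ and their gradients at $\bar x$ do not depend on $c$. Hence no criterion based on this information alone can characterize quadratic growth in the class $C^{1,1/2}$.

One can pass below $1/2$ by using the gradients along the critical cone. In [3,6,13] the multipliers depend on the direction. We let them depend on the point and leave $\Lambda_0$, at the cost of a penalty.

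**Theorem 6** *(Multipliers depending on the point).* *Suppose that $f_i$ $(i\in J)$ are of class $C^{1,\alpha}$ with $\sqrt2-1<\alpha\le1$. Put*

$$\Theta(h)=\max_{\lambda\in\Delta}\Bigl(L(\bar x+h,\lambda)-L(\bar x,\lambda)-\|h\|^{\sqrt2}\,\|\nabla_xL(\bar x+h,\lambda)\|\Bigr).$$

*Then*

$$\kappa_0=\liminf_{h\to0,\ h\in C\setminus\{0\}}\frac{\Theta(h)}{\|h\|^2}. \tag{11}$$

**Proof.** Take $\bar x=0$ and $f_0(0)=0$, and write $\rho=\|h\|^{\sqrt2}$. By the minimax theorem,

$$\Theta(h)=\min_{\|w\|\le\rho}\ \max_{i\in J}\bigl(f_i(h)+\nabla f_i(h)w\bigr).$$

The error of linearization at $h$ is at most $M\rho^{1+\alpha}$. Since $\sqrt2(1+\alpha)>2$, we obtain

$$\Theta(h)=\min_{\|w\|\le\rho}\varphi(h+w)+o(\|h\|^2). \tag{12}$$

As $\rho=o(\|h\|)$, the right side of (11) is at least $\kappa_0$.

Conversely, suppose that $\kappa_0<+\infty$. Choose $x_k\to0$ with $\varphi(x_k)/\|x_k\|^2\to\kappa_0$. Then $\nabla f_i(0)x_k\le M\|x_k\|^{1+\alpha}$ for $i\in J$. Hoffman's theorem gives $h_k\in C$ with $\|x_k-h_k\|\le M\|x_k\|^{1+\alpha}$. Because $1+\alpha>\sqrt2$, this distance is at most $\|h_k\|^{\sqrt2}$ for large $k$. By (12), $\Theta(h_k)\le\varphi(x_k)+o(\|x_k\|^2)$, which proves the reverse inequality. □

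The following example shows that no other test on the critical cone can improve the exponent in Theorem 6.

**Example 3.** Consider the problem

$$\text{Minimize}\quad f_0=x_2-|x_1|^{\sqrt2}+x_1^2-c\,|x_2|^{\sqrt2}\quad\text{subject to}\quad f_1=|x_1|^{\sqrt2}-x_2\le0.$$

The data are of class $C^{1,\sqrt2-1}$, and the critical cone at $0$ is the line $x_2=0$. Neither the values nor the gradients of the data on this line depend on $c$.

For $c=0$ the origin is an isolated local minimizer of order two. For $c=2$ we have $f_0=-x_1^2$ on the feasible curve $x_2=|x_1|^{\sqrt2}$, so the origin is not a local minimizer.

## 6. Comparison remarks

The necessary conditions in [6, Theorem 6] assume that the individual second-order directional derivatives $f_i''(\bar x,d)$ exist. Condition (10) removes this assumption for $C^{1,\alpha}$ data with $\alpha>1/2$. Example 2 shows that it cannot be removed for $\alpha=1/2$. In that example $f_0''(0,d)=-\infty$ and $f_1''(0,d)=+\infty$ for nonzero critical $d$, so finiteness of these derivatives is essential in [6].

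For $C^{1,1}$ data the quotients $t^{-2}(L(\bar x+td,\lambda)-L(\bar x,\lambda))$, $\lambda\in\Lambda_0$, are Lipschitz in $d$ on the unit sphere, uniformly in $t$ and $\lambda$. So the hypothesis of [6, Theorem 9] makes the right side of (9) positive, and Theorem 5 contains that result.

For $\alpha<1$ the uniform limit in the sufficient condition cannot be replaced by limits along single rays. This is the phenomenon of [6, Example 4]. To see it for all $\alpha<1$ at once, take a smooth function $\beta\ge0$ supported in the unit disc with $\beta(0)=1$, and put

$$f(x)=\|x\|^2-2\sum_{k\ge4}4^{-k}\beta\bigl(k^22^k(x-p_k)\bigr),\qquad p_k=2^{-k}(1,1/k).$$

This function is of class $C^{1,\alpha}$ for every $\alpha<1$. It equals $\|x\|^2$ near $0$ on every ray, although $f(p_k)<0$.

The idea of placing the maximum of the Lagrange functions inside a lower limit, without second derivatives, is due to Levitin, Milyutin and Osmolovskii [13]. In their general theory the limit runs over sequences which nearly satisfy the nonlinear constraints. The use of Hoffman's and Robinson's estimates to pass to the critical cone for smooth data is also classical [4,10,13], and multipliers depending on the point go back to Fletcher [5]. Our contribution is to determine exactly when the passage to the critical cone is possible.

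Finally, positivity of a lower Hadamard derivative of the Lagrange function, in the spirit of [11,18], does not characterize quadratic growth for any $\alpha<1$. Consider the problem of minimizing $x_2+x_1^2+x_2\|x\|^\alpha$ subject to $x_2\ge0$. Here $\kappa=\kappa_L=1$ at the origin. Yet $L(h)/\|h\|^2\to-\infty$ along $h=(t,-t^{(3-\alpha)/2})$, whose direction tends to the critical direction $(1,0)$. The restriction of the limit to the critical cone is what allows the same quantity to serve in both conditions.
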